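\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proofsketch}{\par\noindent\textit{Proof sketch.}\ }{\par\medskip}

\newcommand{\nf}{n_{\mathrm{forget}}}
\newcommand{\np}{n_{\mathrm{priv}}}
\newcommand{\npub}{n_{\mathrm{pub}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\hj}{\hat\jmath}

\title{Unlearning without Mixing Assumptions:\\ Gibbs-Optimal Certificates from Self-Testing Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

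\begin{document}
\maketitle

\begin{abstract}
On non-convex losses, the certificates of Langevin unlearning either grow with the training time or depend on a log-Sobolev constant that cannot be computed. An exact Gibbs sample has neither defect, but transferring its certificate to a Markov chain requires a mixing bound, which cannot be checked. We remove this requirement with \textbf{Self-Testing Annealing (STA)}. For \emph{every} bounded loss and every computational budget, STA satisfies the $(\varepsilon,\delta)$ certificate of an exact Gibbs sample, up to an arbitrarily small relative increase in the worst-case $\varepsilon$. Whenever annealing mixes within the budget, STA also returns an approximate Gibbs sample, with polynomial overhead. Isoperimetry thus becomes a condition for utility alone. Equivalently, the exponential mechanism can be implemented by MCMC, at its own privacy level, with no assumption that the chain mixes. With public data, we obtain the \textbf{order-optimal} certificate $\varepsilon=O\big(MR\,\nf/(\sigma^2(\npub+\np))\big)$ for all $M$-Lipschitz losses on a domain of radius $R$. Once this ratio is bounded, a constant fraction of the private data can be unlearned to any total variation accuracy. The proofs rest on a measure of irreversibility that can be estimated by simulation and is multiplicatively stable under changes of the data.
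\end{abstract}

\section{Introduction}

Data protection law allows individuals to withdraw their records from a trained system. A certified unlearning method must then return a model that is provably hard to distinguish from one trained without those records. Langevin Unlearning \cite{chien} does so by training with noise. Inane et al.\ \cite{inane} recently showed that public data shrinks its R\'enyi certificate by a factor quadratic in the size of the training set, which opens the way to large deletion requests.

For non-convex losses, these certificates grow linearly with the number of iterations until they saturate at a level set by a log-Sobolev constant. The general bound on that constant is exponentially large. Even when the landscape is benign, the practitioner has no way to prove it and must use the worst-case value. Inane et al.\ name this as the main theoretical problem left open.

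The same obstacle is long-standing in differential privacy (DP). A sample from the Gibbs law $\nu\propto e^{-\cL/\sigma^2}$ is private for every bounded loss \cite{mcsherry}. In practice the sample comes from a Markov chain, and the guarantee transfers if the chain has mixed \cite{wang}. Before that time, privacy can be much worse \cite{heller}. Deciding whether a chain has mixed is computationally hard \cite{bhatnagar}, and no short simulation can exclude a narrow, deep well that it never visited. This leads to the question we study:
\begin{quote}
\emph{Is there a sampler that always has the certificate of the Gibbs law, and that samples the Gibbs law efficiently whenever annealing does?}
\end{quote}

We show that there is. \textbf{Self-Testing Annealing (STA)} does not try to establish that it has seen the whole landscape. It only tests whether it can return to its initialization from the points that it reaches. This property can be measured, and it is enough for a certificate.

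\begin{itemize}
\item We prove that STA attains the worst-case certificate of exact Gibbs sampling, with a leading constant arbitrarily close to the optimal one (Theorem~\ref{thm:main}). The certificate needs no convexity, smoothness, isoperimetry or mixing, and depends on neither the dimension nor the budget. This has two consequences for unlearning:
\begin{itemize}
\item \textbf{Mass unlearning.} The public-data certificate of \cite{inane} can be replaced by an explicit one with no log-Sobolev constant (Corollary~\ref{cor:public}). Its order is optimal for Gibbs samplers (Proposition~\ref{prop:lower}).
\item \textbf{Computational advantage.} A resampling step makes the certificate arbitrarily small at a fixed noise level. It is valid for every loss, and on annealable landscapes it only evaluates the loss on the forget set (Theorem~\ref{thm:active}).
\end{itemize}
\item We prove that STA returns an approximate Gibbs sample whenever ideal simulated tempering relaxes within the budget. A Poincar\'e inequality at each temperature suffices (Theorem~\ref{thm:utility}). Guessing the constant wrongly can cost utility, but cannot invalidate the certificate.
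\end{itemize}

\section{Related work}

\subsection{Machine unlearning}
Exact methods modify training so that little has to be recomputed after a deletion \cite{bourtoule,ullah}. Approximate methods ask for $(\varepsilon,\delta)$-indistinguishability from retraining \cite{ginart}. Their statistical cost is well understood for smooth strongly convex losses \cite{sekhari,regehr}. For neural networks, Koloskova et al.\ \cite{koloskova} certify noisy fine-tuning by clipping, without aiming at a Gibbs law. Nguyen et al.\ \cite{nguyen} unlearn by reweighting stored MCMC samples. We use their idea in Theorem~\ref{thm:active}. What is new there is a certificate that does not require the stored samples to come from the Gibbs law.

\subsection{Langevin Unlearning}
Langevin Unlearning \cite{chien} and its asymmetric version \cite{inane} run projected noisy gradient descent (PNGD),
\begin{equation}\label{eq:pngd}
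\theta_{t+1}=\Pi_\Theta\big[\theta_t-\eta\nabla\cL(\theta_t)+\sqrt{2\eta\sigma^2}\,W_t\big],\qquad W_t\sim\mathcal N(0,I_d).
\end{equation}
Last-iterate privacy for this update was first analyzed under convexity \cite{chourasia,altschuler}. Time-uniform bounds for non-convex losses are known under a bounded domain or a strongly convex regularizer \cite{chienli,bertazzi}. To our knowledge, none of them reaches the certificate of the Gibbs law. Harel et al.\ \cite{harel} prove time-uniform generalization bounds without mixing, but these do not give indistinguishability.

\subsection{Private sampling and tempering}
Rigorous implementations of the exponential mechanism use log-concavity \cite{bassily,ganesh,gopi} or a known convergence bound \cite{wang,bertazzi}. The closest is that of Seeman et al.\ \cite{seeman}, who add an artificial atom to the chain and sample exactly under a quantitative ergodicity condition. In all these works, privacy depends on the hypothesis that yields convergence.

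STA combines known components. Simulated tempering is due to \cite{marinari}, and regeneration at the hottest level to \cite{geyer}. Estimating its weights level by level is standard; see \cite{ge}. Running annealing in both directions is used as a diagnostic in \cite{grosse}. We use propose-test-release \cite{dworklei} and the sparse vector technique \cite{dworkroth}. Asking for unconditional soundness and conditional completeness follows testable learning \cite{rubinfeld}. Our proofs use the potential theory of killed reversible chains (compare \cite{bianchi}) and level-set truncation in the manner of Stampacchia \cite{stampacchia}. Our contribution is the test statistic, its stability, and the fact that the tempering weights carry no privacy cost that grows with their number.

\section{Self-Testing Annealing}

\subsection{Preliminaries}

\textbf{Notation.} We write $\osc f=\sup f-\inf f$. Measures $\mu,\mu'$ are \emph{within a factor $e^t$} if $e^{-t}\mu\le\mu'\le e^t\mu$. Laws $P,P'$ are \emph{$(\varepsilon,\delta)$-indistinguishable} if $P(A)\le e^\varepsilon P'(A)+\delta$ for all events $A$, and likewise with $P$ and $P'$ exchanged.

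\medskip\noindent\textbf{Problem Setting.} The training set $D=D_{\mathrm{pub}}\cup D_{\mathrm{priv}}$ has $n=\npub+\np$ points and loss $\cL_D(\theta)=\frac1n\sum_{x\in D}\ell(\theta,x)$. A request removes $\nf$ private points and leaves the retain set $D_r$. The request does not depend on the algorithm's randomness. As in \cite{chien,inane}, the released model is certified and the internal state stays hidden.

The parameter space $\Theta$ is a standard Borel space. It carries a base distribution $\rho$ that we can sample and that may depend on the public data. A training set enters the algorithm only through the following object.

\begin{definition}[Instances]\label{def:instance}
Fix an integer $J\ge1$. An \emph{instance} is a measurable energy $U:\Theta\to[0,J]$ together with Markov kernels $K_0,\dots,K_J$, where $K_i$ is reversible for $\rho_i=e^{-iU/J}\rho$. We write $\nu_i$ for the normalization of $\rho_i$, and $\nu=\nu_J$ for the Gibbs law. Two instances with the same $\rho$ and $J$ are \emph{$s$-close} if $\sup|U-U'|\le s$ and, for each $i$, the measures $\rho_i(d\theta)K_i(\theta,d\theta')$ and $\rho'_i(d\theta)K'_i(\theta,d\theta')$ are within a factor $e^s$ off the diagonal.
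\end{definition}

For Metropolis--Hastings kernels whose proposal does not depend on private data, the second condition follows from the first. Corollary~\ref{cor:public} verifies it for the gradient proposal in \eqref{eq:pngd}.

Our benchmark is the classical guarantee for exact sampling: $\nu$ and $\nu'$ are $(\omega,0)$-indistinguishable, where
\[
\omega=\osc(U-U')\le 2s .
\]
This value cannot be improved in general. Indeed, if $U=0$ and $U'=\omega\mathbf 1_A$, then $\nu(A)/\nu'(A)\to e^\omega$ as $\rho(A)\to0$.

\paragraph{Weight Distributions}
The \emph{learning distribution} $\pi_L$ is the law of the output of STA on $D$. The \emph{retraining distribution} $\pi_R$ is its law on $D_r$, with the same parameters. The \emph{unlearning distribution} $\pi_U$ is the law of the model returned after the request.

\subsection{The Algorithm}

\textbf{Ladders.} Given weights $w_0=1$ and $w_1,\dots,w_j>0$, the \emph{ladder of height $j$} has states $\Theta\times\{0,\dots,j\}$ and one further state $o$, the root. Level $i$ carries the measure $\mu_i=w_i\rho_i$, and $\mu$ denotes the resulting measure on all levels. One step of the chain $Q$ from $(\theta,i)$ makes one of three moves, each with probability $1/3$:
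\begin{itemize}
\item update $\theta$ by $K_i$;
\item propose $(\theta,i+1)$ and accept with probability $\min\{1,\frac{d\mu_{i+1}}{d\mu_i}(\theta)\}$, always rejecting if $i=j$;
\item propose $(\theta,i-1)$ and accept with probability $\min\{1,\frac{d\mu_{i-1}}{d\mu_i}(\theta)\}$, moving to $o$ instead if $i=0$.
\end{itemize}

\noindent\textbf{Probes.} A \emph{walk} follows $Q$ until it reaches the root, except that before each step it \emph{expires} with probability $\lambda/(1+\lambda)$. Let $u_j(z)$ be the probability that a walk from $z$ reaches the root. A \emph{probe} starts a walk at $(\theta,0)$ with $\theta\sim\rho$. If this walk reaches the root, the probe is void. If it expires at a state $z$, a second walk is started from $z$. The state $z$ is \emph{confirmed} if the second walk reaches the root. Otherwise the probe is \emph{lost}.

By reversibility (Lemma~\ref{lem:probe}), the confirmed state has sub-probability law $3\lambda u_j^2\mu$. A probe is lost with probability $3\lambda\Delta_j$, where
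\[
\Delta_j=\int u_j(1-u_j)\,d\mu
\]
is the \emph{defect}. States that equilibrate with the root have $u_j\approx1$, and states that are out of reach have $u_j\approx0$. The defect measures the mass in between.

\medskip\noindent\textbf{Parameters.} The user fixes a sensitivity bound $s>0$, tolerances $\delta,\gamma\in(0,1)$, a budget $\Gamma\ge1$, and tuning values $\kappa\in(0,1]$ and $b\ge0$. Set $\Lambda=\log(6(J+1)/\delta)$, $\zeta=\min\{s,1/4\}$, and
\begin{equation}\label{eq:params}
\Delta_+=10^{-3}e^{-31s}\kappa,\quad
\Delta_-=\Delta_+e^{-4b\Lambda-55s},\quad
\lambda=\frac{\min\{\Delta_-,\gamma\}}{32(J+1)\Gamma},\quad
N=\Big\lceil\frac{4(\Lambda+2)}{\zeta^2\lambda\Delta_-}\Big\rceil .
\end{equation}
STA has three stages.
\begin{enumerate}
\item \textbf{Calibration.} For $j=0,\dots,J$, run $N$ probes on the ladder of height $j$ and compute
\[
\hat\Delta_j=\frac{\#\{\text{lost probes}\}}{3\lambda N},\qquad
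\hat r_j=\frac1{3\lambda N}\sum_{(\theta,j)\text{ confirmed}}e^{-U(\theta)/J},
\]
\[
q_j=\log\min\big\{\Delta_+,\ \max\{\Delta_-,\hat\Delta_0,\dots,\hat\Delta_j\}\big\}.
\]
If $q_j=\log\Delta_+$ or $\hat r_j=0$, set $q_j=\dots=q_J=\log\Delta_+$ and end the stage. Otherwise level $j$ is \emph{passed}, and $w_{j+1}=w_j/\hat r_j$.
\item \textbf{Selection.} Draw independent Laplace variables $\xi_0,\dots,\xi_J$ of scale $b$ (all zero if $b=0$). Let $\bar q=\frac12\log(\Delta_-\Delta_+)$. Find the first $j\ge1$ with $q_j+\xi_j>\bar q+\xi_0$ and set $\hj=j-1$. If there is none, set $\hj=J$.
\item \textbf{Release.} If level $\hj$ was passed, run up to $N$ fresh probes on the ladder of height $\hj$, and let $\theta$ be the first point confirmed at level $\hj$. If the level was not passed, or no such point appears, draw $\theta\sim\rho$. Output $(\hj,\theta)$.
\end{enumerate}
A walk has expected length at most $1+1/\lambda$. Hence, on every instance, the expected number of steps is
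\begin{equation}\label{eq:cost}
O(JN/\lambda)=O\Big(\frac{J^3\,\Gamma^2\,\Lambda}{\zeta^2\,\gamma^2\,\Delta_-^3}\Big).
\end{equation}
The expiry times can be drawn in advance, so the step count can be padded to be independent of the data.

\subsection{Unlearning Performance}

Our main result holds for all instances, including those on which the kernels never mix.

\begin{theorem}[The Gibbs certificate without mixing]\label{thm:main}
Run STA with the same parameters on two $s$-close instances, and let $\omega=\osc(U-U')$. For every budget $\Gamma$, the two outputs are $(\varepsilon,\delta)$-indistinguishable in each of the following settings.
\begin{enumerate}
\item[(a)] For any $\chi>0$, take $\kappa=\delta$ and $b=81/\chi$. Then
\[
\varepsilon=\omega+\chi s .
\]
For fixed $\chi$ and $s\le1$, the cost \eqref{eq:cost} is polynomial in $J,\Gamma,1/s,1/\gamma$ and $1/\delta$.
\item[(b)] If $s\le1/50$, take $\kappa=1$ and $b=1/\Lambda$. Then
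\[
\varepsilon=175\,s\Lambda ,
\]
and the cost is $O(J^3\Gamma^2\Lambda/(s^2\gamma^2))$, which is logarithmic in $1/\delta$.
\end{enumerate}
\end{theorem}

\begin{proofsketch}
Suppose that the masses and conductances of a ladder change by a factor $e^t$. Then its defect changes by at most a factor $e^{5t}$, and $u_j^2$ moves by at most $4te^{6t}\Delta_j$ in $L^1(\mu)$ (Lemma~\ref{lem:stable}). Up to estimation error, $1/w_{j+1}=\int u_j(\theta,j)^2\rho_{j+1}(d\theta)$. Earlier weights enter this expression only through $u_j^2$, so their effect is damped by the defect. The weights of the two runs therefore stay within a factor $e^{4s}$, however many levels there are. It follows that every $q_j$ has sensitivity $O(s)$, and selection costs $O(s/b)$. Finally, the released law is proportional to $u_j^2\rho_j$. This is a Gibbs law restricted by a factor $u_j^2$ that is almost the same in both runs. The full proof is in Appendices~\ref{app:networks} and~\ref{app:unlearning}.
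\end{proofsketch}

\noindent\textbf{Remark (the exponential mechanism).} Take losses in $[0,B]$, the energy $U=\beta\cL_D$, $J=\lceil\beta B\rceil$, and any data-independent Metropolis--Hastings proposal. Datasets that differ in one record give $s=\beta B/n$. The exponential mechanism is $2\beta B/n$-DP, and STA is $((2+\chi)\beta B/n,\delta)$-DP. In particular, $\beta$ can be of order $\varepsilon n/B$, as it can for exact sampling.

\medskip
We now turn to the setting of \cite{inane}. Let $\Theta\subset\mathbb R^d$ be a convex body that contains $0$ and lies in the ball of radius $R$ around $0$, and let $\rho$ have a density. Let each $\ell(\cdot,x)$ be differentiable and $M$-Lipschitz, shifted so that $\ell(0,x)=0$. Set $U=(\cL_D+MR)/\sigma^2$ and $J=\lceil2MR/\sigma^2\rceil$. Let $K_i$ be the Metropolis--Hastings kernel for $\rho_i$ with the noisy gradient proposal
\[
\theta'=\theta-(i/J)\,\eta\nabla\cL_D(\theta)+\sqrt{2\eta\sigma^2}\,W,\qquad W\sim\mathcal N(0,I_d).
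\]
Proposals outside $\Theta$ are rejected. We call this the \emph{Langevin instance} of $D$.

\begin{corollary}[Public data, with no log-Sobolev constant]\label{cor:public}
The Langevin instances of $D$ and $D_r$ are $s$-close, and $\omega\le s$, whenever
\begin{equation}\label{eq:s}
s\ \ge\ \frac{M(4R+\eta M)}{\sigma^2}\cdot\frac{\nf}{\npub+\np}.
\end{equation}
In setting (a), $\pi_L$ and $\pi_R$ are therefore $((1+\chi)s,\delta)$-indistinguishable. In particular, if $\eta M\le R$, the deletion of any fraction $c$ of the private data is $(\varepsilon,\delta)$-certified, with $s=\varepsilon/2$ and $\chi=1$, as soon as
\[
\sigma^2\ \ge\ \frac{10\,MR\,c}{\varepsilon}\cdot\frac{\np}{\npub+\np}.
\]
\end{corollary}

\begin{proofsketch}
The request changes the gradient by at most $2M\nf/n$. This controls both the energy and the proposal density. See Appendix~\ref{app:public}.
\end{proofsketch}

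\noindent\textbf{Remark.} No computation is needed when the request arrives. Fine-tuning both models on $D_r$ is post-processing and preserves the certificate. For comparison, composition over $T$ steps of \eqref{eq:pngd} gives $\varepsilon$ of order $M\sqrt{\eta T}\,\nf/(\sigma n)$, up to a factor $\sqrt{\log(1/\delta)}$. That bound is better for short runs. Ours is better once $\eta T\gtrsim R^2/\sigma^2$, and does not deteriorate afterwards.

\paragraph{Computational advantage}
A small amount of work at deletion time makes the certificate arbitrarily small without raising $\sigma$. Call a run \emph{clean} if $q_J=\log\Delta_-$. After a clean run, the learner runs $k=\lceil2e^{2s}\log(6/\delta)\rceil$ further batches of $N$ probes on the ladder of height $J$. From each batch it stores the first point confirmed at level $J$, if there is one.

Let $U'$ be the energy after the request. The unlearner scans the stored points, accepts each $\theta$ with probability $e^{U(\theta)-U'(\theta)-s}$, and returns the first one accepted. If the run was not clean, or no point is accepted, it retrains.

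\begin{theorem}[Unlearning to any accuracy]\label{thm:active}
Take any $s>0$, $\kappa=\delta$ and $b=0$. Suppose that the instances of $D$ and $D_r$ are $s$-close. Then, with no further assumption,
\[
\TV(\pi_U,\pi_R)\le\delta .
\]
The scan examines at most $e^{2s}$ points in expectation. If the instance of $D$ has annealing time $\Gamma_J\le\Gamma$ (Definition~\ref{def:time}), then retraining occurs with probability at most $\delta$.
\end{theorem}

\begin{proofsketch}
By stability of the defect, a clean run on $D$ shows that a run on $D_r$ would also reach level $J$, with almost the same factor $u_J^2$. The two released laws then differ essentially by the known factor $e^{U-U'}$, which rejection sampling removes. See Appendix~\ref{app:active}.
\end{proofsketch}

For Langevin instances, $U'(\theta)$ is computed from the stored value $\cL_D(\theta)$ and the losses of the forget set. Suppose that there is enough public data for \eqref{eq:s} to hold with $s=1$. This amount does not depend on $\delta$, and training has polynomial cost. A request served from storage then costs $O(1)$ evaluations of the forget loss in expectation, with no gradients and no access to the retain set.

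\section{Performance Without a Known Constant: The Role of Mixing}

The certificates above hold whether or not STA reaches the target temperature. We now give conditions under which it does. Let $\cE$ denote the Dirichlet form of a ladder, which is written out in \eqref{eq:ladderform}.

\begin{definition}[Annealing time]\label{def:time}
The \emph{ideal} ladders are those with $\mu_i=\nu_i$ for every $i$. The \emph{annealing time} $\Gamma_j$ is the least number such that every ideal ladder of height at most $j$ satisfies $\int f^2d\mu\le\Gamma_j\,\cE(f,f)$ for all square-integrable $f$ with $f(o)=0$.
\end{definition}

Thus $\Gamma_j$ is the relaxation time of perfectly tuned simulated tempering, absorbed at the root. The algorithm knows neither $\Gamma_j$ nor the ideal weights.

\begin{theorem}[Utility]\label{thm:utility}
For any $\kappa$ and $b$, the following hold.
\begin{enumerate}
\item[(i)] If $\Gamma_j\le\Gamma$, then $\hj\ge j$ with probability at least $1-\delta$.
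\item[(ii)] If $\Gamma_J\le\Gamma$, then the law of the released model is within total variation $\gamma+\delta$ of $\nu$.
\item[(iii)] If $K_0,\dots,K_j$ have spectral gap at least $1/\tau$, where $\tau\ge1$, then $\Gamma_j\le20\tau(j+1)^2$.
\end{enumerate}
\end{theorem}

\begin{proofsketch}
Applying Definition~\ref{def:time} to $f=1-u_j$ shows that $u_j$ is close to $1$. The defect is then small, and the next weight is close to its ideal value. Induction over the levels completes the argument. See Appendix~\ref{app:utility}.
\end{proofsketch}

The hypothesis concerns only the dataset at hand, and nothing is asked of its neighbors. Condition (iii) is sufficient but not necessary, since modes may communicate through hotter levels.

To account for mismatch between the sources, let $\cL_P$ be the risk under a distribution $P$. Let $P_{\mathrm{train}}$ be the mixture of $P_{\mathrm{pub}}$ and $P_{\mathrm{priv}}$ in the proportions of $D$.

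\begin{corollary}[Risk on the private distribution]\label{cor:risk}
Consider the Langevin instance of $D$, with $\rho$ uniform and $\sigma^2d\le2MR$. If $\Gamma_J\le\Gamma$, then
\begin{align*}
\mathbb E\,\cL_{P_{\mathrm{priv}}}(\theta)-\min\cL_{P_{\mathrm{priv}}}
\le{}&\underbrace{\sigma^2d\log\frac{2eMR}{\sigma^2d}+2MR(\gamma+\delta)}_{\text{excess empirical risk}}
+\underbrace{\osc(\cL_D-\cL_{P_{\mathrm{train}}})}_{\text{sampling error}}\\
&+\underbrace{\frac{\npub}{n}\osc(\cL_{P_{\mathrm{pub}}}-\cL_{P_{\mathrm{priv}}})}_{\text{distribution mismatch}} .
\end{align*}
\end{corollary}

At the noise level of Corollary~\ref{cor:public}, the leading term is $\tilde O(MRd\,\nf/(\varepsilon n))$, the rate of the exponential mechanism. No sampler of the Gibbs law can have a better certificate than ours by more than a constant factor.

\begin{proposition}[Optimality]\label{prop:lower}
Suppose that $MR\,\nf\le\sigma^2n$. There are linear $M$-Lipschitz losses on $\Theta=[-R,R]$, with $\rho$ uniform, for which the following holds. If $\pi_L$ and $\pi_R$ are within total variation $\gamma$ of their Gibbs laws and are $(\varepsilon,\delta)$-indistinguishable with $\varepsilon\le1$, then
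\[
\varepsilon+\delta+4\gamma\ \ge\ \frac{MR\,\nf}{5\sigma^2(\npub+\np)} .
\]
\end{proposition}

Both statements are proved in Appendix~\ref{app:utility}.

\section{Future Work}

Our results are theoretical, and they concern STA, not unmodified PNGD. The constants are large. In setting (a), the cost contains a factor $(6(J+1)/\delta)^{972/\chi}$, so a practical method would need sharper accounting. We do not know whether $\varepsilon=O(s)$ can be combined with a cost logarithmic in $1/\delta$, or whether $\delta=0$ is attainable.

Passing the test does not show that the output is close to the Gibbs law, and utility needs mixing along the annealing path. It is open whether mixing at the target temperature alone would suffice. Finally, under strong log-concavity the Gibbs law is more private than $\omega$ indicates \cite{gopi}. A testable form of that improvement would reduce the dependence on $d$ in Corollary~\ref{cor:risk}.

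\section{Conclusion}

The certificate of an exact Gibbs sample can be obtained from a Markov chain with no mixing assumption, while sampling correctly whenever annealing does. It suffices to test that the chain can return from the places it reaches. For unlearning with public data, this replaces the log-Sobolev constant by an explicit bound of optimal order, valid for every Lipschitz loss.

\begin{thebibliography}{99}\small
\bibitem{altschuler} J.~Altschuler and K.~Talwar. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. NeurIPS, 2022.
\bibitem{bassily} R.~Bassily, A.~Smith and A.~Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.
\bibitem{bertazzi} A.~Bertazzi, T.~Johnston, G.~Roberts and A.~Durmus. Differential privacy guarantees of Markov chain Monte Carlo algorithms. ICML, 2025. arXiv:2502.17150.
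\bibitem{bhatnagar} N.~Bhatnagar, A.~Bogdanov and E.~Mossel. The computational complexity of estimating MCMC convergence time. RANDOM, 2011.
\bibitem{bianchi} A.~Bianchi and A.~Gaudilli\`ere. Metastable states, quasi-stationary distributions and soft measures. Stochastic Processes and their Applications, 2016.
\bibitem{bourtoule} L.~Bourtoule et al. Machine unlearning. IEEE Symposium on Security and Privacy, 2021.
\bibitem{chienli} E.~Chien and P.~Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. ICLR, 2025. arXiv:2410.01068.
\bibitem{chien} E.~Chien, H.~Wang, Z.~Chen and P.~Li. Langevin unlearning: a new perspective of noisy gradient descent for machine unlearning. NeurIPS, 2024.
\bibitem{chourasia} R.~Chourasia, J.~Ye and R.~Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. NeurIPS, 2021.
\bibitem{dworklei} C.~Dwork and J.~Lei. Differential privacy and robust statistics. STOC, 2009.
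\bibitem{dworkroth} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. Foundations and Trends in Theoretical Computer Science, 2014.
\bibitem{ganesh} A.~Ganesh and K.~Talwar. Faster differentially private samplers via R\'enyi divergence analysis of discretized Langevin MCMC. NeurIPS, 2020.
\bibitem{ge} R.~Ge, H.~Lee and A.~Risteski. Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. NeurIPS, 2018.
\bibitem{geyer} C.~Geyer and E.~Thompson. Annealing Markov chain Monte Carlo with applications to ancestral inference. JASA, 1995.
\bibitem{ginart} A.~Ginart, M.~Guan, G.~Valiant and J.~Zou. Making AI forget you: data deletion in machine learning. NeurIPS, 2019.
\bibitem{gopi} S.~Gopi, Y.~T.~Lee and D.~Liu. Private convex optimization via exponential mechanism. COLT, 2022.
\bibitem{grosse} R.~Grosse, Z.~Ghahramani and R.~Adams. Sandwiching the marginal likelihood using bidirectional Monte Carlo. Preprint, 2015.
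\bibitem{harel} I.~Harel, Y.~Wolanowsky, G.~Vardi, N.~Srebro and D.~Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. NeurIPS, 2025. arXiv:2505.19087.
\bibitem{heller} G.~Heller and E.~Fetaya. Can stochastic gradient Langevin dynamics provide differential privacy for deep learning? arXiv:2110.05057.
\bibitem{inane} A.~M.~Inane, V.~Quirion, G.~K.~Dziugaite and I.~Mitliagkas. Unlearning with asymmetric sources: improved unlearning-utility trade-off with public data. ICML, 2026. arXiv:2605.11170.
\bibitem{koloskova} A.~Koloskova, Y.~Allouah, A.~Jha, R.~Guerraoui and S.~Koyejo. Certified unlearning for neural networks. ICML, 2025.
\bibitem{marinari} E.~Marinari and G.~Parisi. Simulated tempering: a new Monte Carlo scheme. Europhysics Letters, 1992.
\bibitem{mcsherry} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. FOCS, 2007.
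\bibitem{nguyen} Q.~P.~Nguyen, R.~Oikawa, D.~M.~Divakaran, M.~C.~Chan and B.~K.~H.~Low. Markov chain Monte Carlo-based machine unlearning: unlearning what needs to be forgotten. AsiaCCS, 2022.
\bibitem{regehr} M.~Regehr, G.~Kamath and A.~Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527.
\bibitem{rubinfeld} R.~Rubinfeld and A.~Vasilyan. Testing distributional assumptions of learning algorithms. STOC, 2023.
\bibitem{seeman} J.~Seeman, M.~Reimherr and A.~Slavkovi\'c. Exact privacy guarantees for Markov chain implementations of the exponential mechanism with artificial atoms. NeurIPS, 2021.
\bibitem{sekhari} A.~Sekhari, J.~Acharya, G.~Kamath and A.~T.~Suresh. Remember what you want to forget: algorithms for machine unlearning. NeurIPS, 2021.
\bibitem{stampacchia} G.~Stampacchia. Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus. Annales de l'Institut Fourier, 1965.
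\bibitem{ullah} E.~Ullah, T.~Mai, A.~Rao, R.~Rossi and R.~Arora. Machine unlearning via algorithmic stability. COLT, 2021.
\bibitem{wang} Y.-X.~Wang, S.~Fienberg and A.~Smola. Privacy for free: posterior sampling and stochastic gradient Monte Carlo. ICML, 2015.
\end{thebibliography}

\appendix

\section{Stability of the defect}\label{app:networks}

\subsection{Networks and probes}

A \emph{network} is a standard Borel space $Z$ with a root $o$, a finite measure $\mu$ on $Z\setminus\{o\}$, and a finite symmetric measure $\mathsf c$ on $Z\times Z$ with no mass on the diagonal. We require $\mathsf c(dz,Z)\le C\mu(dz)$ on $Z\setminus\{o\}$ for some finite $C$. For a fixed $\lambda>0$, define
\[
\cE(f,g)=\frac12\iint\big(f(z')-f(z)\big)\big(g(z')-g(z)\big)\,\mathsf c(dz,dz'),\qquad
\cB(f,g)=\cE(f,g)+\lambda\int fg\,d\mu .
\]
We abbreviate $\cE(f)=\cE(f,f)$ and $\cB(f)=\cB(f,f)$.

Let $H_0$ be the space of functions in $L^2(\mu)$, extended by $f(o)=0$. On $H_0$, the form $\cB$ is equivalent to the $L^2(\mu)$ inner product. By the Riesz representation theorem, there is a unique square-integrable \emph{potential} $u$ such that
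\begin{equation}\label{eq:harmonic}
u(o)=1,\qquad \cB(u,f)=0\quad\text{for all }f\in H_0 .
\end{equation}
It is the unique minimizer of $\cB$ subject to $u(o)=1$. Truncation to $[0,1]$ does not increase $\cB$, so $0\le u\le1$. Taking $f=u-1$ in \eqref{eq:harmonic} gives
\begin{equation}\label{eq:defect}
\cE(u)=\lambda\Delta,\qquad\text{where }\Delta=\int u(1-u)\,d\mu .
\end{equation}

A ladder of height $j$ is a network. Writing $f_i=f(\cdot,i)$, its form is
\begin{equation}\label{eq:ladderform}
\begin{aligned}
\cE(f)={}&\frac13\int\big(f_0-f(o)\big)^2d\rho+\frac13\sum_{i=1}^j\int(f_i-f_{i-1})^2\,d\min\{\mu_i,\mu_{i-1}\}\\
&+\frac16\sum_{i=0}^j\iint\big(f_i(\theta')-f_i(\theta)\big)^2\mu_i(d\theta)K_i(\theta,d\theta').
\end{aligned}
\end{equation}
For $z\ne o$ and $z'\ne z$ we have $\mathsf c(dz,dz')=\mu(dz)Q(z,dz')$. Hence
\begin{equation}\label{eq:generator}
\cB(g,f)=\int\big((1+\lambda)g-Qg\big)f\,d\mu\qquad\text{for }f\in H_0 .
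\end{equation}
The return probability $u_j$ satisfies $(1+\lambda)u_j=Qu_j$ away from the root. It is therefore the potential of the ladder.

\begin{lemma}[Law of a probe]\label{lem:probe}
On a ladder with potential $u$, the state at which the first walk expires has sub-probability law $3\lambda u\mu$. Consequently, the confirmed state has sub-probability law $3\lambda u^2\mu$, and the probe is lost with probability $3\lambda\Delta$.
\end{lemma}

\begin{proof}
Let $f$ be bounded. Let $v(z)$ be the expectation of $f$ at the expiry state of a walk from $z$, counting zero if the walk reaches the root. Then $v\in H_0$, and conditioning on the first step gives $(1+\lambda)v-Qv=\lambda f$. Apply \eqref{eq:generator} to $v$ with the test function $u-\mathbf 1_o\in H_0$, and use $\cB(v,u)=0$:
\[
\lambda\int fu\,d\mu=\cB(v,u-\mathbf 1_o)=-\cE(v,\mathbf 1_o)=\frac13\int v(\theta,0)\,\rho(d\theta).
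\]
This proves the first claim. The second walk reaches the root with probability $u(z)$, which gives the other two.
\end{proof}

\subsection{Comparing two networks}

\begin{lemma}[Stability]\label{lem:stable}
Consider two networks on the same space, with the same $\lambda$. Suppose that $\mu,\mu'$ are within a factor $e^t$, and so are $\mathsf c,\mathsf c'$, where $t>0$. Then:
\begin{enumerate}
\item[(i)] $e^{-5t}\Delta\le\Delta'\le e^{5t}\Delta$;
\item[(ii)] $\int|u^2-u'^2|\,d\mu\le4te^{6t}\Delta$;
\item[(iii)] if $t\le1/10$, then $\int_{\{u>e^{8tk}u'\}}u^2\,d\mu\le4^{-k}\Delta$ for every integer $k\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=u'-u\in H_0$ and $\phi=e^t(e^t-1)$.

\medskip\noindent\textbf{The energy estimate.} Take $f=|h|$ in \eqref{eq:harmonic}. Since $\cE(|h|)\le\cE(h)$,
\begin{equation}\label{eq:absh}
\lambda\int u|h|\,d\mu=-\cE(u,|h|)\le\sqrt{\cE(u)\cE(h)} .
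\end{equation}
Since $\cB'(u',h)=\cB(u,h)=0$, we have
\[
\cB'(h)=(\cB-\cB')(u,h)\le(e^t-1)\Big(\sqrt{\cE(u)\cE(h)}+\lambda\int u|h|\,d\mu\Big)\le2(e^t-1)\sqrt{\cE(u)\cB(h)} .
\]
Combining this with $\cB\le e^t\cB'$ and \eqref{eq:defect} gives
\begin{equation}\label{eq:energy}
\cB(h)\le4\phi^2\lambda\Delta .
\end{equation}

\noindent\textbf{Parts (i) and (ii).} By \eqref{eq:defect}, \eqref{eq:absh} and \eqref{eq:energy},
\begin{equation}\label{eq:onestep}
\Delta'\le\frac{e^t\,\cE(u+h)}{\lambda}\le e^t(1+2\phi)^2\Delta,\qquad
\int|u^2-u'^2|\,d\mu\le\int\big(2u|h|+h^2\big)d\mu\le(4\phi+4\phi^2)\Delta .
\end{equation}
Interpolate between the two networks by $\mu^{(l)}=(d\mu'/d\mu)^{l/L}\mu$ and $\mathsf c^{(l)}=(d\mathsf c'/d\mathsf c)^{l/L}\mathsf c$, for $l=0,\dots,L$. Consecutive networks are within a factor $e^{t/L}$. By \eqref{eq:onestep}, each step multiplies the defect by at most $1+5t/L+O(L^{-2})$. Letting $L\to\infty$ gives $\Delta'\le e^{5t}\Delta$, and symmetry completes (i).

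By (i), every intermediate defect is at most $e^{5t}\Delta$. Also $\mu\le e^t\mu^{(l)}$. Summing the second bound of \eqref{eq:onestep} over the steps yields
\[
\int|u^2-u'^2|\,d\mu\le L\big(4t/L+O(L^{-2})\big)e^{6t}\Delta ,
\]
and (ii) follows in the limit.

\medskip\noindent\textbf{Part (iii).} We interpolate functions linearly along edges. Let $\Omega$ be the disjoint union of $Z\times Z\times[0,1]$ and $Z\setminus\{o\}$. Let $\fm$ equal $\frac12\mathsf c\otimes\mathrm{Leb}$ on the first part and $\lambda\mu$ on the second, and define $\fm'$ likewise. On the first part, set
\[
\bar f(z,z',r)=(1-r)f(z)+rf(z'),\qquad \partial f(z,z',r)=f(z')-f(z).
\]
On the second part, set $\bar f=\partial f=f$. For the positive part $g_+$ of a function $g$, we have
$g_+(z')-g_+(z)=(g(z')-g(z))\int_0^1\mathbf 1\{\bar g(z,z',r)>0\}\,dr$. Therefore
\[
\cB(f,g)=\int\partial f\,\partial g\,d\fm,\qquad \cB(f,g_+)=\int_{\{\bar g>0\}}\partial f\,\partial g\,d\fm .
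\]
For $x\ge1$, let $A_x=\{\bar u>x\bar u'\}$. These sets decrease as $x$ grows. Define
\[
E(x)=\int_{A_x}(\partial u)^2d\fm,\qquad I(x)=\int_{A_x}(\partial u-x\,\partial u')^2d\fm .
\]
The function $(u-xu')_+$ lies in $H_0$. Using it in \eqref{eq:harmonic} for both networks gives
\begin{equation}\label{eq:level}
\int_{A_x}\partial u\,(\partial u-x\,\partial u')\,d\fm=0,\qquad
\int_{A_x}\partial u'\,(\partial u-x\,\partial u')\,d\fm'=0 .
\end{equation}
It follows that
\[
I(x)\le e^t\int_{A_x}(\partial u-x\,\partial u')^2d\fm'
=e^t\int_{A_x}\partial u\,(\partial u-x\,\partial u')\,d(\fm'-\fm)\le\phi\sqrt{E(x)I(x)} ,
\]
so $I(x)\le\phi^2E(x)$.

Now let $y>x$. The first identity of \eqref{eq:level}, applied at $y$, says that $\int_{A_y}\partial u\,\partial u'\,d\fm=E(y)/y$. Since $A_y\subseteq A_x$,
\[
(1-x/y)\,E(y)=\int_{A_y}\partial u\,(\partial u-x\,\partial u')\,d\fm\le\sqrt{E(y)I(x)} .
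\]
For $0\le t\le1/10$ we have $1-e^{-8t}\ge4\phi$, because the difference is concave in $t$ and nonnegative at both endpoints. Hence
\[
E(e^{8t}x)\le\frac{I(x)}{16\phi^2}\le\frac{E(x)}{16}.
\]
At $x=1$, \eqref{eq:energy} gives $I(1)\le\cB(h)\le4\phi^2\lambda\Delta$, so $E(e^{8t})\le\lambda\Delta/4$. By induction, $E(e^{8tk})\le4^{-k}\lambda\Delta$. Finally, keeping only the second part of $\Omega$ shows that $E(x)\ge\lambda\int_{\{u>xu'\}}u^2d\mu$.
\end{proof}

\section{Unlearning performance bounds}\label{app:unlearning}

Throughout, $\delta_0=\delta/6$, so that $e^{-\Lambda}=\delta_0/(J+1)$. In an integral over $\Theta$, $u_j$ stands for $u_j(\cdot,j)$. For each level $j$ visited during calibration, define
\[
a_j=\int u_j^2\,d\mu_j,\qquad r_j=\int u_j^2e^{-U/J}d\mu_j=w_j\int u_j^2\,d\rho_{j+1},\qquad p_j=\frac{u_j^2\,\mu_j}{a_j}.
\]
By Lemma~\ref{lem:probe}, a point confirmed at level $j$ on the ladder of height $j$ has law $p_j$. If level $j$ is passed, the update rule gives
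\begin{equation}\label{eq:weight}
w_{j+1}\int u_j^2\,d\rho_{j+1}=r_j/\hat r_j .
\end{equation}

\subsection{A single run}

The \emph{transcript} is the record of the calibration stage. It is \emph{good} if, at every visited level,
\begin{equation}\label{eq:good}
|\hat\Delta_j-\Delta_j|\le\tfrac\zeta2\max\{\Delta_j,\Delta_-\},\qquad
|\hat r_j-r_j|\le\tfrac\zeta2\max\{r_j,\Delta_-\}.
\end{equation}

\begin{lemma}\label{lem:good}
On every instance, the transcript is good with probability at least $1-\delta_0$.
\end{lemma}

\begin{proof}
Condition on the earlier levels. By Lemma~\ref{lem:probe}, $3\lambda\hat\Delta_j$ and $3\lambda\hat r_j$ are averages of $N$ i.i.d.\ variables in $[0,1]$, with means $3\lambda\Delta_j$ and $3\lambda r_j$. By Bernstein's inequality, such an average with mean at most $\bar p$ deviates from its mean by more than $\zeta\bar p/2$ with probability at most $2e^{-N\zeta^2\bar p/12}$. Here $\bar p\ge3\lambda\Delta_-$, so each failure has probability at most $2e^{-\Lambda-2}$. There are at most $2(J+1)$ estimates.
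\end{proof}

The next lemma shows that the accessible mass cannot disappear while the defect stays small.

\begin{lemma}\label{lem:mass}
Fix a good transcript. Every visited level with $\hat\Delta_j<\Delta_+$ is passed and satisfies
\[
\Delta_j\le2\Delta_+,\qquad a_j\ge\tfrac12,\qquad r_j\ge\tfrac1{2e},\qquad|\hat r_j/r_j-1|\le\tfrac\zeta2 .
\]
Level $0$ is always such a level. At a passed level $j$, the probability that $N$ fresh probes confirm no point of level $j$ is at most $\delta_0$.
\end{lemma}

\begin{proof}
The bound on $\Delta_j$ follows from \eqref{eq:good} and $\zeta\le1/4$. Suppose that $a_j\ge1/2$. Then $r_j\ge a_j/e\ge1/(2e)>\Delta_-$, so \eqref{eq:good} gives the bound on $\hat r_j/r_j$. In particular $\hat r_j>0$, and the level is passed. Moreover, $(1-3\lambda a_j)^N\le e^{-3\lambda N/2}\le\delta_0$. It remains to prove $a_j\ge1/2$, which we do by induction.

On the ladder of height $0$, $u_0=1/(1+3\lambda)$ away from the root. Thus $a_0\ge1/2$ and $\Delta_0\le3\lambda\le\Delta_-/2$. By \eqref{eq:good}, $\hat\Delta_0\le\Delta_-<\Delta_+$.

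Now suppose that level $j$ is passed and that $\hat\Delta_{j+1}<\Delta_+$. Write $v=u_{j+1}$ for the potential of the taller ladder, and $v_i=v(\cdot,i)$. We have
\[
\frac{d\mu_{j+1}}{d\mu_j}\le\frac1{\hat r_j}\le\frac87\cdot2e\le7 .
\]
By \eqref{eq:weight}, the measure $P=u_j^2\mu_{j+1}$ on $\Theta$ has mass $r_j/\hat r_j\ge8/9$.

Apply \eqref{eq:harmonic} on the ladder of height $j$ with the test function $1-v$. Every edge of this ladder belongs to the taller one, with the same conductance. Hence, with $\mu$ and $\cE$ referring to height $j$,
\[
\lambda\int u_j(1-v)\,d\mu=\cE(u_j,v)\le\sqrt{\lambda\Delta_j\cdot\lambda\Delta_{j+1}}\le2\lambda\Delta_+ .
\]
Therefore $\int(1-v_j)^2dP\le7\int u_j(1-v_j)\,d\mu_j\le14\Delta_+$.

Next, $\min\{\mu_j,\mu_{j+1}\}\ge P/7$. The term of \eqref{eq:ladderform} that joins levels $j$ and $j+1$ then gives $\int(v_{j+1}-v_j)^2dP\le21\lambda\Delta_{j+1}\le5\Delta_+$, since $\lambda\le1/10$. By the triangle inequality and $\Delta_+\le10^{-3}$,
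\[
\sqrt{a_{j+1}}\ge\|v_{j+1}\|_{L^2(P)}\ge\sqrt{8/9}-\sqrt{14\Delta_+}-\sqrt{5\Delta_+}\ge1/\sqrt2 .\qedhere
\]
\end{proof}

\subsection{Two runs}

The following lemma holds for every pair of good transcripts, so the two runs need not be coupled.

\begin{lemma}\label{lem:two}
Fix a good transcript for each of two $s$-close instances. Then $|q_j-q'_j|\le27s$ for all $j$. If level $j$ is passed in both, let $\tilde p_j$ be the probability measure proportional to $u_j'^2\rho_j$. Then:
\begin{enumerate}
\item[(i)] $\TV(p_j,\tilde p_j)\le\kappa/6$ and $\tilde p_j\le e^\omega p'_j$;
\item[(ii)] if $s\le1/50$, then $p_j(A)\le e^{83sk}p'_j(A)+4^{-k}$ for all events $A$ and integers $k\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Weights.} We show by induction that $|\log(w_i/w'_i)|\le4s$ at every level $i$ visited in both runs. This is clear for $i=0$. Suppose that it holds for $i\le j$, and that level $j$ is passed in both runs. The two ladders of height $j$ satisfy the hypothesis of Lemma~\ref{lem:stable} with $t=5s$. Part (ii) of that lemma and Lemma~\ref{lem:mass} give
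\begin{equation}\label{eq:key}
\int|u_j^2-u_j'^2|\,d\mu_j\le40se^{30s}\Delta_+=0.04\,\kappa se^{-s}.
\end{equation}
Since $w_j\rho_{j+1}\le\mu_j$ and $r_j\ge1/(2e)$,
\[
\bigg|\frac{\int u_j'^2\,d\rho_{j+1}}{\int u_j^2\,d\rho_{j+1}}-1\bigg|\le\frac{0.04\,se^{-s}}{r_j}\le se^{-s}\le1-e^{-s}.
\]
The ratio therefore lies in $[e^{-s},e^s]$. Replacing $\rho_{j+1}$ by $\rho'_{j+1}$ in its numerator costs another factor $e^{\pm s}$. Both $r_j/\hat r_j$ and $r'_j/\hat r'_j$ lie in $[e^{-\zeta},e^\zeta]$. By \eqref{eq:weight}, $|\log(w_{j+1}/w'_{j+1})|\le2s+2\zeta\le4s$.

\medskip\noindent\textbf{Test statistics.} At a level visited in both runs, Lemma~\ref{lem:stable}(i) shows that $\Delta_j$ and $\Delta'_j$ are within a factor $e^{25s}$. By \eqref{eq:good}, $\max\{\hat\Delta_j,\Delta_-\}$ is within a factor $e^\zeta$ of $\max\{\Delta_j,\Delta_-\}$, and the same holds in the other run. By Lemma~\ref{lem:mass}, the rule for $\hat r_j=0$ never changes $q_j$. Maxima and truncation preserve these bounds, so $|q_j-q'_j|\le27s$ at all such levels.

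Let $j_0$ be the first level that one of the runs does not pass, if there is one. In that run, the statistic equals $\log\Delta_+$ from $j_0$ on. In the other run, it is at least $\log\Delta_+-27s$ at $j_0$, is nondecreasing, and never exceeds $\log\Delta_+$. So the bound also holds for $j>j_0$.

\medskip\noindent\textbf{Released laws.} By \eqref{eq:key} and $a_j\ge1/2$,
\[
\TV(p_j,\tilde p_j)\le\frac1{a_j}\int|u_j^2-u_j'^2|\,d\mu_j\le0.08\,\kappa se^{-s}\le\kappa/6 .
\]
The density $d\tilde p_j/dp'_j$ is proportional to $e^{-j(U-U')/J}$ and has mean one under $p'_j$. It is therefore at most $e^\omega$. This proves (i).

For (ii), \eqref{eq:key} also gives $\int u_j'^2d\mu_j\le e^sa_j$. Split $A$ according to whether $u_j\le e^{40sk}u'_j$, and apply Lemma~\ref{lem:stable}(iii) with $t=5s\le1/10$:
\[
p_j(A)\le\frac{e^{80sk}}{a_j}\int_Au_j'^2\,d\mu_j+\frac{4^{-k}\Delta_j}{a_j}\le e^{80sk+s}\,\tilde p_j(A)+4^{-k}.
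\]
We conclude with (i) and $\omega\le2s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a good transcript for each instance. Let $\mathbb P$ and $\mathbb P'$ denote probabilities conditional on these transcripts.

\medskip\noindent\textbf{Selection.} This step is the usual sparse vector argument \cite{dworkroth}. Suppose that the test first fires at level $j$ for the statistics $q$. Shift $\xi_0$ by $27s$ and $\xi_j$ by $54s$. By Lemma~\ref{lem:two}, the test then first fires at $j$ for the statistics $q'$. If the test never fires, shift $\xi_0$ only. These shifts change the density of the noise by at most a factor $e^{81s/b}$, so
\[
\mathbb P(\hj=j)\le e^{81s/b}\,\mathbb P'(\hj=j)\qquad\text{for all }j .
\]

Let $F=\{0,\dots,j_1\}$ be the set of levels passed in both runs. If $j_1<J$, then $q_{j_1+1}\ge\log\Delta_+-27s$. By \eqref{eq:params},
\begin{equation}\label{eq:margin}
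\log\Delta_+-\bar q=\bar q-\log\Delta_-=2b\Lambda+27.5s .
\end{equation}
With probability at least $1-\delta_0$, all $|\xi_i|\le b\Lambda$. The test then fires at level $j_1+1$ at the latest. Hence $\mathbb P(\hj\notin F)\le\delta_0$.

\medskip\noindent\textbf{Release.} For $j\in F$, Lemma~\ref{lem:two} gives $p_j(\cdot)\le e^{\varepsilon_1}p'_j(\cdot)+\delta_0$, with the following values of $\varepsilon_1$.
\begin{itemize}
\item In setting (a), part (i) gives $\varepsilon_1=\omega$. Also $81s/b=\chi s$.
\item In setting (b), use part (ii) with $k=\lceil\Lambda/\log4\rceil$. Since $\Lambda\ge\log12$, we have $k\le1.13\Lambda$, and so $\varepsilon_1\le94s\Lambda$. Also $81s/b=81s\Lambda$.
\end{itemize}
In both settings, $\varepsilon_1+81s/b\le\varepsilon$.

\medskip\noindent\textbf{Combining the stages.} Let $A$ be a set of outputs, with sections $A_j=\{\theta:(j,\theta)\in A\}$. Put $S=\sum_{j\in F}\mathbb P'(\hj=j)\,p'_j(A_j)$. By Lemma~\ref{lem:mass}, the release at a passed level fails with probability at most $\delta_0$. Therefore
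\[
\mathbb P(A)\le2\delta_0+\sum_{j\in F}\mathbb P(\hj=j)\,p_j(A_j)\le3\delta_0+e^\varepsilon S,\qquad \mathbb P'(A)\ge(1-\delta_0)S .
\]
Now average over independent transcripts, each conditioned on being good. By Lemma~\ref{lem:good}, the unconditional output laws $\pi,\pi'$ satisfy
\[
\pi(A)\le4\delta_0+e^\varepsilon\,\mathbb ES,\qquad \pi'(A)\ge(1-\delta_0)^2\,\mathbb ES .
\]
Thus $e^\varepsilon\pi'(A)\ge(1-\delta_0)^2(\pi(A)-4\delta_0)\ge\pi(A)-\delta$. The reverse inequality follows by symmetry.

The cost bounds follow from \eqref{eq:cost}. In setting (a), $1/\Delta_-=10^3e^{86s}\delta^{-1}(6(J+1)/\delta)^{324/\chi}$. In setting (b), $1/\Delta_-=10^3e^{86s+4}=O(1)$.\qed

\subsection{Proof of Corollary~\ref{cor:public}}\label{app:public}

We have $\cL_D-\cL_{D_r}=\frac{\nf}{n}(\cL_{D\setminus D_r}-\cL_{D_r})$. This function vanishes at $0$, and its gradient has norm at most $g=2M\nf/n$. Hence $\sup|U-U'|\le gR/\sigma^2$ and $\omega\le2gR/\sigma^2\le s$.

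Let $k_i(\theta,\theta')$ be the proposal density. Up to a constant, its logarithm is
\[
-\frac{\|\theta'-\theta+(i/J)\eta\nabla\cL_D(\theta)\|^2}{4\eta\sigma^2}.
\]
For $\theta,\theta'\in\Theta$, we have $\|\theta'-\theta\|\le2R$. Replacing $D$ by $D_r$ therefore changes this expression by at most
\[
\frac{4R\eta g+2M\eta^2g}{4\eta\sigma^2}=\frac{g(R+\eta M/2)}{\sigma^2}.
\]
Identify $\rho_i$ with its density. Off the diagonal, $\rho_i(d\theta)K_i(\theta,d\theta')$ has density $\min\{\rho_i(\theta)k_i(\theta,\theta'),\,\rho_i(\theta')k_i(\theta',\theta)\}$. The logarithm of each entry changes by at most $g(2R+\eta M/2)/\sigma^2$, which is the right side of \eqref{eq:s}. The instances are thus $s$-close, and Theorem~\ref{thm:main}(a) applies. For the last claim, substitute $\nf=c\,\np$ and $4R+\eta M\le5R$.\qed

\subsection{Proof of Theorem~\ref{thm:active}}\label{app:active}

Condition on the transcript of the run on $D$. If it is not clean, the unlearner retrains, and its output has law exactly $\pi_R$.

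Suppose that the transcript is good and clean. The stored points are independent with law $p_J\propto u_J^2\rho_J$, and their acceptance probabilities lie in $[e^{-2s},1]$. The first accepted point therefore has law $\hat p\propto u_J^2\rho'_J$, and the scan examines at most $e^{2s}$ points in expectation.

Now take any good transcript on $D_r$. By Lemma~\ref{lem:two} and \eqref{eq:margin}, $q'_j\le\log\Delta_-+27s<\bar q$ for all $j$. So level $J$ is passed and selected. Lemma~\ref{lem:two}(i), with the two instances exchanged, gives $\TV(p'_J,\hat p)\le\delta_0$. Retraining has a bad transcript with probability at most $\delta_0$. Given a good one, its release fails with probability at most $\delta_0$. Hence $\TV(\hat p,\pi_R)\le3\delta_0$.

The unlearner's conditional law is a mixture of $\hat p$ and $\pi_R$, so it is also within $3\delta_0$ of $\pi_R$. Adding the probability that the transcript on $D$ is bad gives $\TV(\pi_U,\pi_R)\le4\delta_0\le\delta$.

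Finally, if $\Gamma_J\le\Gamma$, then every good transcript is clean, by Lemma~\ref{lem:complete} below. Each batch yields an accepted point with probability at least $e^{-2s}/2$. All $k$ batches thus fail with probability at most $\delta_0$, and retraining occurs with probability at most $2\delta_0$.\qed

\section{Utility bounds}\label{app:utility}

\subsection{Proof of Theorem~\ref{thm:utility}}

We use repeatedly that $\nu_{i+1}\le e\,\nu_i$, which holds because $e^{-U/J}\in[1/e,1]$.

\begin{lemma}\label{lem:complete}
Suppose that $\Gamma_j\le\Gamma$. On a good transcript, every level $i\le j$ is passed and satisfies $q_i=\log\Delta_-$ and $\int(1-u_i^2)\,d\nu_i\le\min\{\Delta_-,\gamma\}$.
\end{lemma}

\begin{proof}
We argue by induction on $i$, with the additional hypothesis that $\mu_0,\dots,\mu_i$ have masses in $[1/2,2]$. This hypothesis holds for $i=0$.

Under it, the ladder of height $i$ is within a factor $2$ of the ideal one. So $\int f^2d\mu\le4\Gamma\,\cE(f)$ for $f\in H_0$. Take $f=1-u_i$. By \eqref{eq:defect}, $\cE(f)=\lambda\Delta_i\le\lambda\int f\,d\mu$. The Cauchy--Schwarz inequality gives $(\int f\,d\mu)^2\le2(J+1)\cdot4\Gamma\lambda\int f\,d\mu$. Therefore
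\[
\Delta_i\le\int(1-u_i)\,d\mu\le8(J+1)\Gamma\lambda=\tfrac14\min\{\Delta_-,\gamma\}.
\]
By \eqref{eq:good}, $\hat\Delta_i\le\Delta_-$. Hence $q_i=\log\Delta_-$, and the level is passed by Lemma~\ref{lem:mass}. Since $1-u_i^2\le2(1-u_i)$ and $\nu_i\le2\mu_i$, we also get $\int(1-u_i^2)\,d\nu_i\le\min\{\Delta_-,\gamma\}$.

If $i<j$, then $\int u_i^2\,d\nu_{i+1}\in[1-e\Delta_-,1]$. By \eqref{eq:weight}, the mass of $\mu_{i+1}$ equals $(r_i/\hat r_i)/\int u_i^2\,d\nu_{i+1}$. Since $r_i/\hat r_i\in[8/9,8/7]$, this mass lies in $[1/2,2]$.
\end{proof}

\noindent\textbf{Parts (i) and (ii).} With probability at least $1-2\delta_0$, the transcript is good and all $|\xi_i|\le b\Lambda$. By Lemma~\ref{lem:complete} and \eqref{eq:margin}, the test then does not fire at any level up to $j$. This proves (i). When $j=J$, the release succeeds except with probability $\delta_0$, and it has law $p_J\propto u_J^2\nu$. Since $p_J\ge u_J^2\nu$, we have $\TV(p_J,\nu)\le\int(1-u_J^2)\,d\nu\le\gamma$. This proves (ii).

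\medskip\noindent\textbf{Part (iii).} Consider an ideal ladder of height at most $j$, and $f\in H_0$. In \eqref{eq:ladderform}, let $V_0$ be the root term, $V_i$ the term joining levels $i-1$ and $i$, and $G_i$ the term within level $i$. Let $m_i=\int f_i\,d\nu_i$. The spectral gap gives $\mathrm{Var}_{\nu_i}(f_i)\le3\tau G_i$. We have $|m_0|\le\sqrt{3V_0}$. Since $\nu_i\le e\min\{\nu_i,\nu_{i-1}\}$,
\[
|m_i-m_{i-1}|\le\int|f_i-f_{i-1}|\,d\nu_i+\int|f_{i-1}-m_{i-1}|\,d\nu_i\le\sqrt{3eV_i}+\sqrt{3e\tau G_{i-1}} .
\]
Summing and applying the Cauchy--Schwarz inequality gives $m_i^2\le3e\tau(2j+1)\,\cE(f)$. Hence
\[
\int f^2d\mu=\sum_i\big(\mathrm{Var}_{\nu_i}(f_i)+m_i^2\big)\le\big(3+6e(j+1)^2\big)\tau\,\cE(f)\le20\tau(j+1)^2\,\cE(f).
\]
This completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:risk}}

Let $\theta^*$ minimize $\cL_D$, and let $t=\sigma^2d/(2MR)\le1$. The set $\theta^*+t(\Theta-\theta^*)$ lies in $\Theta$ and has $\rho$-measure $t^d$. On this set, $\cL_D\le\cL_D(\theta^*)+2MRt$. Hence
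\[
\mathbb E_\nu\cL_D\le\mathbb E_\nu\cL_D+\sigma^2\mathrm{KL}(\nu\|\rho)=-\sigma^2\log\int e^{-\cL_D/\sigma^2}d\rho\le\cL_D(\theta^*)+2MRt+\sigma^2d\log(1/t).
\]
By Theorem~\ref{thm:utility}(ii) and $\osc\cL_D\le2MR$, replacing $\nu$ by the output law adds at most $2MR(\gamma+\delta)$. Passing from the excess of $\cL_D$ to the excess of $\cL_{P_{\mathrm{priv}}}$ adds at most $\osc(\cL_D-\cL_{P_{\mathrm{priv}}})$. The claim follows from $\cL_{P_{\mathrm{train}}}-\cL_{P_{\mathrm{priv}}}=\frac{\npub}{n}(\cL_{P_{\mathrm{pub}}}-\cL_{P_{\mathrm{priv}}})$.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Give each retained point the loss $0$ and each forgotten point the loss $M\theta$. Let $a=MR\,\nf/(\sigma^2n)\le1$. The Gibbs law of $D_r$ is uniform, and that of $D$ is proportional to $e^{-a\theta/R}$. They give $[-R,0]$ the probabilities $1/2$ and $1/(1+e^{-a})\ge1/2+a/5$, respectively. The hypotheses therefore imply
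\[
\tfrac12+\tfrac a5-\gamma\le e^\varepsilon\big(\tfrac12+\gamma\big)+\delta .
\]
For $\varepsilon\le1$, we have $(e^\varepsilon-1)/2\le\varepsilon$ and $1+e^\varepsilon\le4$. Thus $a/5\le\varepsilon+\delta+4\gamma$.\qed

\end{document}
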